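\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}

\title{A coding theorem for G\'acs' quantum algorithmic entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be G\'acs' semi-density operator, which is universal among the limits of computable increasing sequences of finite positive matrices. Let $\widehat K$ be the observable whose spectral subspace for $[0,k]$ is spanned by the finitely supported algebraic states of prefix complexity at most $k$. We prove that $\mu$ and $2^{-\widehat K}$ bound each other up to constant factors. This operator form of Levin's coding theorem expresses both of G\'acs' entropies through description lengths, for every state and up to an additive constant. It also gives a basis in which an operator equivalent to $\mu$ is diagonal, and it lowers the factor $4$ in G\'acs' bound for Vit\'anyi's complexity to the optimal factor $2$. Finally, we build the same kind of observable from the qubit complexity of Berthiaume, van Dam and Laplante, in its approximation-scheme version. Up to a logarithmic term, this observable is $-\log\mu$ relativized to the halting problem.
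\end{abstract}

\section{Preliminaries}

The information in a finite string can be measured by the length of its shortest program or by its universal probability. Levin's coding theorem says that the two measures agree up to an additive constant, and much of algorithmic information theory depends on passing from one to the other.

Both measures have quantum versions. Vit\'anyi \cite{Vit} describes a state by a classical program, and Berthiaume, van Dam and Laplante \cite{BvDL} describe it by a string of qubits. G\'acs \cite{Gacs} starts from probability. Call a state \emph{elementary} if it has finitely many nonzero amplitudes, all algebraic. Such a state $\varphi$ is a finite object and has a prefix complexity $K(\varphi)$. The universal semi-density operator and the two algorithmic entropies are
\[
\mu=\sum_{\varphi\ \mathrm{elementary}}2^{-K(\varphi)}\proj{\varphi},\qquad
\overline H(\psi)=-\braket{\psi|(\log\mu)\psi},\qquad
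\underline H(\psi)=-\log\braket{\psi|\mu\psi}.
\]

What has been missing is a coding theorem for $\mu$. G\'acs remarks that he has no characterization of either entropy, ``even to good approximation'', that avoids probability \cite[\S3.1]{Gacs}. Vit\'anyi regards the lost connection with description length as the drawback of this approach \cite{Vit}, and M\"uller leaves the relation between the definitions as an open problem \cite{MulT}. Takisaka \cite{Tak} takes the search for a quantum coding theorem as his motivation. He also shows that the obvious candidate for $\mu$, a diagonal operator with classical universal weights, is not universal in any computable basis.

A second obvious attempt is to replace the sum in $\braket{\psi|\mu\psi}$ by its largest term. This gives Vit\'anyi's complexity, which can be about twice $\underline H$ \cite[Theorem 1]{Gacs}. We show that the sum should be replaced by a linear span. Let $V_k$ be the span of the elementary states with $K(\varphi)\le k$, let $P_k$ be the projection onto $V_k$, and put
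\[
\widehat K=\sum_{k\ge0}k\,(P_k-P_{k-1}),\qquad P_{-1}=0 .
\]

\begin{thm}[Quantum coding theorem]\label{main}
There is a constant $C$ such that
\[
C^{-1}\,2^{-\widehat K}\le\mu\le C\,2^{-\widehat K}.
\]
Consequently, uniformly over all states $\psi$,
\[
\overline H(\psi)=\sum_{k\ge0}\dist(\psi,V_k)^2+O(1),\qquad
\underline H(\psi)=-\log\sum_{k\ge0}2^{-k}\|P_k\psi\|^2+O(1).
\]
\end{thm}

The theorem holds both on the infinite dimensional space of qubit strings and in G\'acs' finite dimensional setting, with constants independent of the dimension. The elementary states used to form $V_k$ can be restricted to rational ones, or to the outputs of circuits over any finite universal gate set with algebraic entries.

The closest earlier results concern one scale at a time. G\'acs \cite[Theorems 6 and 7]{Gacs} shows that states near a small enumerable subspace have small entropy. His converse uses eigenspaces of $\mu$, and he asks whether enumerable projections can replace them. Cavalar et al.\ \cite[\S2.4]{Cav} study the span of the states with short circuit descriptions. They point out that such a span is unstable under small perturbations, for instance a change of gate set. To relate it to $\underline H$ they pass to a ``robust span'', defined by the large eigenvalues of an average of states. Theorem \ref{main} shows that, without time bounds, the literal spans taken at all scales already determine $\mu$.

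The same construction turns any complexity of states into an observable, so we can also compare qubit complexity with $\mu$, as proposed in \cite{Tak}. Qubit programs with exact output, decoded by finite algebraic isometries, give $\widehat K$ again. The complexity $QC$ of \cite{BvDL}, in which one program must produce the state to every requested accuracy, behaves differently. Let $\mu'$ be $\mu$ relativized to the halting problem.

\begin{thm}\label{jump}
Let $\widehat{QC}$ be the observable whose spectral subspace for $[0,k]$ is spanned by the states with $QC(\psi)\le k$, where $QC$ is taken on M\"uller's universal machine. There is a constant $C$ such that
\[
C^{-1}\,2^{-\widehat{QC}}\,(\widehat{QC}+1)^{-2}\le\mu'\le C\,2^{-\widehat{QC}}.
\]
\end{thm}

Section 2 recalls the classical facts that we use. Section 3 proves Theorem \ref{main} and derives its consequences for the form of $\mu$ and for Vit\'anyi's complexity. Section 4 treats qubit programs. We use standard matrix analysis \cite{Bha}, in particular the operator monotonicity of $\log x$ and $-x^{-1/2}$. Logarithms are binary.

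\section{Classical notions of descriptive complexity}

Proofs of the facts in this section can be found in \cite{LV}.

\subsection{Prefix complexity}

Fix an optimal prefix machine. The complexity $K(w)$ is the length of a shortest program on which it outputs $w$. Other finite objects are identified with strings by a fixed injective coding. Kraft's inequality says that $\sum_p2^{-|p|}\le1$, where $p$ ranges over the halting programs. In particular, at most $2^k$ objects have complexity at most $k$. We write $K'$ for complexity with the halting problem as an oracle, and c.e.\ for computably enumerable.

\subsection{Levin's theorem}

A nonnegative function on strings is \emph{lower-semicomputable} if it is the limit of a computable increasing sequence of rational-valued functions.

\begin{thm}[Levin]\label{levin}
If $m$ is lower-semicomputable and $\sum_wm(w)<\infty$, then $K(w)\le-\log m(w)+O(1)$.
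\end{thm}

We will use the following special case. Suppose that an algorithm, on input $k$, enumerates $d_k$ objects, and that $\sum_k2^{-k}d_k<\infty$. Then every object enumerated on input $k$ has complexity at most $k+O(1)$.

\section{Quantization of prefix complexity}

\subsection{Definition and some properties}

Let $\HH$ be the Hilbert space with orthonormal basis $\{\ket w\}_{w\in\{0,1\}^*}$, and let $\HH_N$ be the span of the first $N$ basis vectors in length-lexicographic order. A state is a unit vector. A vector or operator is \emph{elementary} if it has finitely many nonzero entries, all algebraic. Spans, projections, eigenvalues and eigenvectors of elementary objects can be computed exactly.

For positive operators we write $A\lesssim B$ if $A\le CB$ for some constant $C$. We write $A\asymp B$, and call $A$ and $B$ \emph{equivalent}, if also $B\lesssim A$.

\begin{Def}
A positive trace class operator is \emph{enumerable} if it is the limit of a computable increasing sequence of positive elementary operators.
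\end{Def}

The operator $\mu$ is enumerable and injective, and $\Tr\mu\le1$. It is universal in the following sense.

\begin{prop}[{\cite[Theorem 2]{Gacs}}]\label{univ}
If $\rho$ is enumerable, then $\rho\lesssim\mu$.
\end{prop}

\begin{proof}
Diagonalizing the increments of the approximating sequence gives $\rho=\sum_\varphi m(\varphi)\proj\varphi$, where $\varphi$ ranges over elementary states and $m$ is lower-semicomputable and summable. Apply Theorem \ref{levin}.
\end{proof}

\begin{rem}
For earlier infinite dimensional treatments see \cite{BOD,Tad,Tak}. The operator assembled in the proof of \cite[Proposition 3.9]{Tak} is equivalent to $\mu$, because an algebraic increment is dominated by a rational one of almost the same trace. Takisaka also defines a wider class, whose approximants may be infinite and need not be positive. We make no claim about that class, and we do not use his Conjecture 3.8.
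\end{rem}

\begin{Def}
Let $\Gamma$ be a function into $\{0,1,2,\dots\}$, defined on a set of states that spans a dense subspace. Let $P^\Gamma_k$ project onto the closed span of $\{\psi:\Gamma(\psi)\le k\}$, and let $P^\Gamma_{-1}=0$. The \emph{observable of} $\Gamma$ is the self-adjoint operator $\widehat\Gamma=\sum_kk\,(P^\Gamma_k-P^\Gamma_{k-1})$.
\end{Def}

Evaluating on each eigenspace gives
\begin{align}
2^{-\widehat\Gamma}&=\sum_{k\ge0}2^{-k-1}P^\Gamma_k,\label{e1}\\
\braket{y|\widehat\Gamma y}&=\sum_{k\ge0}\|(I-P^\Gamma_k)y\|^2,\label{e2}\\
\|2^{\widehat\Gamma/2}y\|^2&=\|y\|^2+\sum_{k\ge0}2^k\|(I-P^\Gamma_k)y\|^2,\label{e3}
\end{align}
where the last two expressions may be infinite. By \eqref{e1}, if $P^\Gamma_k\le P^\Delta_{k+c}$ for all $k$, then $2^{-\widehat\Gamma}\le2^c\,2^{-\widehat\Delta}$. The operator $2^{-\widehat\Gamma}$ is the supremum of the operators $2^{-\Gamma(\psi)}\proj\psi$ in Olson's spectral order \cite{Ols}. Thus Theorem \ref{main}, like Levin's theorem, compares a sum with a supremum.

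\begin{Def}
A c.e.\ set $D$ of elementary states is \emph{admissible} if, for infinitely many $N$, the scalar multiples of the members of $D\cap\HH_N$ are dense in $\HH_N$.
\end{Def}

The set of all elementary states is admissible, and so is the set of normalized vectors with complex rational entries. So is the set of states prepared by circuits over a finite universal gate set with algebraic entries, if $n$ qubits are identified with $\HH_{2^n}$.

For the rest of this section we fix an admissible $D$ and set
\[
V_k=\operatorname{span}\{\varphi\in D:K(\varphi)\le k\}.
\]
We write $P_k$ for the projection onto $V_k$, and $\widehat K$ for the observable of $K$ restricted to $D$. We prove Theorem \ref{main} in this generality, with constants depending on $D$. One half is immediate.

\begin{prop}\label{easy}
The operator $2^{-\widehat K}$ is enumerable and has trace at most $1$. Hence $2^{-\widehat K}\lesssim\mu$.
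\end{prop}

\begin{proof}
The trace is
\[
\sum_k2^{-k}(\dim V_k-\dim V_{k-1})\le\sum_{\varphi\in D}2^{-K(\varphi)}\le1.
\]
Let $P_{k,t}$ project onto the span of the states seen within $t$ steps to lie in $D$ and to have complexity at most $k$. By \eqref{e1}, the elementary operators $\sum_{k\le t}2^{-k-1}P_{k,t}$ increase to $2^{-\widehat K}$.
\end{proof}

\subsection{The coding theorem}

The other half is harder, because many complex states can together give large weight to one direction, and the eigenvectors of the approximations to $\mu$ keep moving. By \eqref{e3}, we need
\[
\sum_k2^k\|(I-P_k)\mu^{1/2}z\|^2\le C\|z\|^2 .
\]
An estimate $\|(I-P_k)\mu^{1/2}\|^2=O(2^{-k})$ would only bound each term separately. We will prove the analogous estimate for a $3/4$-th power, which leaves enough room to sum over $k$.

The subspaces will be chosen greedily, as in reduced basis methods \cite{Bin}. The quantity that we increase is a trace norm. For a bounded linear map $T$ and a finite dimensional subspace $W$ of its domain, with projection $Q_W$, put
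\[
\Phi(W)=\|TQ_W\|_1=\Tr\,(TQ_WT^*)^{1/2}.
\]
The next lemma describes a subspace at which no single new direction increases $\Phi$ by much.

\begin{lem}\label{local}
Let $T:X\to Y$ be a linear map between finite dimensional Hilbert spaces. Let $W\subseteq X$ be a subspace and let $g>0$. Suppose that $\Phi(W+\CC f)\le\Phi(W)+g$ for every $f\in X$. If $P$ is the projection onto $TW$, then
\[
\|(I-P)(TT^*)^{3/4}\|^2\le2g^3 .
\]
\end{lem}

\begin{proof}
Write $Q=Q_W$, $A=TT^*$ and $S=(T^*T)^{1/2}$. Let $f$ be a unit vector orthogonal to $W$, and put $W'=W+\CC f$. We bound $\Phi(W')-\Phi(W)$ from below in two ways.

First, take the polar decomposition $TQ=Z|TQ|$. The partial isometry $Z$ has its initial space inside $W$ and has final space $TW$. Hence $\Tr(Z^*T)=\Tr(Z^*TQ)=\Phi(W)$. Suppose that $(I-P)Tf\ne0$, and let $e$ be this vector normalized. Then $Z'=Z+\ket e\bra f$ is a partial isometry with $Z'Q_{W'}=Z'$. Therefore
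\[
\Phi(W')\ge|\Tr(Z'^*T)|=\Phi(W)+\braket{e|Tf}=\Phi(W)+\|(I-P)Tf\| .
\]
So in all cases
\begin{equation}\label{g1}
\|(I-P)Tf\|\le g .
\end{equation}

Second, for $\varepsilon>0$ and $0\le s\le1$ put $B_s=TQT^*+s\proj{Tf}+\varepsilon I$. Since $B_s\le A+\varepsilon I$,
\[
\frac{d}{ds}\Tr B_s^{1/2}=\frac12\braket{Tf|B_s^{-1/2}Tf}
\ge\frac12\braket{Tf|(A+\varepsilon I)^{-1/2}Tf}
=\frac12\braket{f|S^2(S^2+\varepsilon I)^{-1/2}f}.
\]
Integrating over $s$ and letting $\varepsilon\to0$, we get $\Phi(W')-\Phi(W)\ge\frac12\braket{f|Sf}$. So
\begin{equation}\label{g2}
\braket{f|Sf}\le2g .
\end{equation}

Now let $M=(I-P)T$. We have $MQ=0$, so \eqref{g1} gives $\|M\|\le g$. Inequality \eqref{g2} gives $\|(I-Q)S(I-Q)\|\le2g$. The singular value decomposition shows that $TST^*=A^{3/2}$. Hence
\[
(I-P)A^{3/2}(I-P)=MSM^*=M\,(I-Q)S(I-Q)\,M^*,
\]
and the right side has norm at most $2g^3$.
\end{proof}

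Enumerate without repetition the halting programs $p_1,p_2,\dots$ whose outputs are elementary states $\varphi_1,\varphi_2,\dots$. Let $T:\ell^2\to\HH$ send the $i$-th basis vector to $2^{-|p_i|/2}\varphi_i$, and put
\[
A=TT^*=\sum_i2^{-|p_i|}\proj{\varphi_i}.
\]
Then $\mu\le A$ and $\Tr A\le1$. The singular values $s_1\ge s_2\ge\cdots$ of $T$ therefore satisfy $\sum_is_i^2\le1$. They are used only in the analysis, and the algorithm below does not compute them.

\begin{lem}\label{tail}
There is a constant $C_0$ such that $\|(I-P_k)A^{3/4}\|^2\le C_0\,2^{-3k/2}$ for all $k\ge0$.
\end{lem}

\begin{proof}
Call an elementary vector $f\in\ell^2$ \emph{usable} if $Tf$ is a nonzero multiple of a member of $D$. The set of usable vectors is c.e.

It is also dense in $\ell^2$. Indeed, let $f$ be elementary, and choose $N$ as in the definition of admissibility with $Tf\in\HH_N$. Every basis vector of $\HH$ occurs among the $\varphi_i$, so there is an elementary map $L:\HH_N\to\ell^2$ with $TLy=y$. If $y$ is a nonzero algebraic multiple of a member of $D\cap\HH_N$, then $f+L(y-Tf)$ is usable. This vector tends to $f$ as $y\to Tf$.

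Put $g_k=2^{-k/2}$ and consider the following algorithm.

\medskip
\noindent\textbf{Input} $k\ge0$.
\begin{enumerate}
\item Set $W=\{0\}$.
\item Take the next vector $f$ from a computable list in which every usable vector occurs infinitely often.
\item If $\Phi(W+\CC f)>\Phi(W)+g_k$, replace $W$ by $W+\CC f$ and output a member of $D$ proportional to $Tf$. In either case return to step 2.
\end{enumerate}

The test in step 3 compares two real algebraic numbers, so it is decidable.

We first count the outputs. After $d$ outputs we have $\dim W=d$. The operator $TQ_W$ has rank at most $d$, and its singular values are bounded by those of $T$. Hence
\[
d\,g_k\le\Phi(W)\le\sum_{i\le d}s_i\le\frac{d\,g_k}2+\sum_{i:\,s_i>g_k/2}s_i .
\]
The last sum is finite. So the total number $d_k$ of outputs is finite, and $d_k\le2g_k^{-1}\sum_{i:\,s_i>g_k/2}s_i$. Summing over $k$,
\[
\sum_k2^{-k}d_k\le2\sum_is_i\sum_{k:\,g_k<2s_i}g_k\le\frac4{1-2^{-1/2}}\sum_is_i^2\le14 .
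\]
By Levin's theorem there is an integer $c_0\ge0$ such that every output on input $k$ has complexity at most $k+c_0$. If $W_k$ is the final value of $W$, it follows that
\[
TW_k\subseteq V_{k+c_0}.
\]

Every usable $f$ is tested again after the last change of $W$. Thus $\Phi(W_k+\CC f)\le\Phi(W_k)+g_k$ for all usable $f$. The left side is continuous in $f$ on $\ell^2\setminus W_k$, so the inequality holds for all $f\in\ell^2$.

Let $T_t$ be the restriction of $T$ to the first $t$ coordinates, where $t$ is so large that these contain $W_k$. Lemma \ref{local} applies to $T_t$ and gives
\[
\|(I-P_{k+c_0})(T_tT_t^*)^{3/4}\|^2\le2\cdot2^{-3k/2}.
\]
As $t\to\infty$ we have $T_tT_t^*\to A$ in norm, so the same bound holds for $A$. Take $C_0=2\cdot2^{3c_0/2}$. The indices below $c_0$ are covered because $\|A\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We sum the estimates of Lemma \ref{tail} by the splitting used in Marcinkiewicz interpolation. Let $a_i>0$ be the eigenvalues of $A$, and let $z_i$ be the coordinates of a vector $z$ in a corresponding orthonormal eigenbasis. For fixed $k$, write $z=z^++z^-$, where $z^+$ collects the coordinates with $a_i>2^{-k}$. Since $A^{1/2}z^+=A^{3/4}(A^{-1/4}z^+)$,
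\begin{align*}
2^k\|(I-P_k)A^{1/2}z\|^2
&\le2C_0\,2^{-k/2}\|A^{-1/4}z^+\|^2+2\cdot2^k\|A^{1/2}z^-\|^2\\
&=2C_0\sum_{i:\,2^ka_i>1}(2^ka_i)^{-1/2}|z_i|^2+2\sum_{i:\,2^ka_i\le1}2^ka_i\,|z_i|^2 .
\end{align*}
Now sum over $k$. For each $i$ we get two geometric series, bounded by $4$ and by $2$ respectively. Together with \eqref{e3} and $\|A\|\le1$, this gives
\[
\|2^{\widehat K/2}A^{1/2}z\|^2\le(8C_0+5)\|z\|^2 .
\]
Thus $A^{1/2}=2^{-\widehat K/2}B$ for an operator $B$ with $\|B\|^2\le8C_0+5$, and
\[
\mu\le A=2^{-\widehat K/2}BB^*\,2^{-\widehat K/2}\le(8C_0+5)\,2^{-\widehat K}.
\]
The opposite inequality is Proposition \ref{easy}.

The formula for $\underline H$ now follows from \eqref{e1}. For $\overline H$, operator monotonicity of the logarithm gives
\[
\|\log(\mu+\varepsilon I)-\log(2^{-\widehat K}+\varepsilon I)\|\le\log C
\]
for every $\varepsilon>0$. Take the expectation in $\psi$, let $\varepsilon$ decrease to $0$, and use \eqref{e2}. In particular, the two sides of the formula are infinite for the same states.
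\end{proof}

\begin{rem}
The proof relativizes to any oracle. It also applies to G\'acs' original operators $\mu_N=\sum_\varphi2^{-K(\varphi|N)}\proj\varphi$, where $\varphi$ ranges over the elementary states of $\CC^N$. Give $N$ to every algorithm as an extra input and use the conditional form of Levin's theorem. The constants then do not depend on $N$.
\end{rem}

\subsection{The form of $\mu$}

Takisaka shows that $\mu_{\rm cl}=\sum_w2^{-K(w)}\proj w$ is not universal, and that no computable change of basis repairs this \cite[\S3.3]{Tak}. The coding theorem identifies a noncomputable change of basis that turns $\mu_{\rm cl}$ into an operator equivalent to $\mu$.

List $D$ in order of nondecreasing complexity, breaking ties by the codes. Delete each state that lies in the span of its predecessors, and let $u_1,u_2,\dots$ be the Gram--Schmidt orthonormalization of what remains. Let $w_1,w_2,\dots$ list all strings in the same kind of order.

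\begin{cor}
The orthonormal basis $(u_n)$ is computable from the halting problem, and
\[
\mu\asymp\sum_n2^{-K(w_n)}\proj{u_n}.
\]
\end{cor}

\begin{proof}
The halting problem computes $K$ and decides $D$, which gives the first assertion. By construction $\widehat Ku_n=k_nu_n$, where $k_n$ is the least $k$ with $\dim V_k\ge n$.

Let $N(k)$ be the number of strings of complexity at most $k$. Clearly $\dim V_k\le N(k)$. Since $D$ contains a computable linearly independent sequence, also $\dim V_k\ge N(k-c)$ for a constant $c$. Hence $K(w_n)\le k_n\le K(w_n)+c$, and Theorem \ref{main} applies.
\end{proof}

G\'acs asks whether the spectral projections of $\mu$ have any approximate invariance, and whether lower-semicomputable projections can replace them in his lower bounds \cite[Remark 3.4 and the text after Theorem 7]{Gacs}. The $P_k$ are uniformly enumerable and have rank at most $2^k$. They answer both questions as follows.

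\begin{cor}
Let $\nu\asymp\mu$, and let $E_k$ be the spectral projection of $\nu$ for $[2^{-k},\infty)$. There are constants $C,c$ such that, for all $j,k\ge0$ and all states $\psi$:
\begin{enumerate}
\item $\|(I-P_{k+j})E_k\|^2\le C2^{-j}$ and $\|(I-E_{k+j})P_k\|^2\le C2^{-j}$;
\item if $\overline H(\psi)<k$, then $\|P_j\psi\|^2\ge1-(k+c)/(j+1)$;
\item if $\underline H(\psi)<k$, then $\|P_{k+c}\psi\|^2\ge2^{-k-c-1}$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $E_k\le2^k\nu\le C2^k\,2^{-\widehat K}$, and $2^{-\widehat K}$ has norm at most $2^{-k-j}$ on $V_{k+j}^\perp$. This proves the first inequality in 1, and the second is symmetric.

For 2, the terms of \eqref{e2} decrease, so $(j+1)\|(I-P_j)\psi\|^2\le\braket{\psi|\widehat K\psi}\le k+c$.

For 3, use $2^{-k}<\braket{\psi|\mu\psi}\le C(\|P_{k+c}\psi\|^2+2^{-k-c-1})$, with $2^c\ge C$.
\end{proof}

\subsection{Vit\'anyi's complexity}

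Vit\'anyi's complexity is
\[
Kq(\psi)=\min_{\varphi\ \mathrm{elementary}}\bigl(K(\varphi)-\log|\braket{\varphi|\psi}|^2\bigr).
\]
G\'acs proves $Kq\le4\underline H+2\log\underline H+O(1)$ \cite[Theorem 8]{Gacs}.

\begin{cor}
For all states, $\underline H(\psi)\le Kq(\psi)\le2\underline H(\psi)+O(1)$. The factor $2$ cannot be lowered.
\end{cor}

\begin{proof}
The first inequality holds because $\mu\ge2^{-K(\varphi)}\proj\varphi$.

For the second, let $D$ consist of all elementary states. Orthonormalize the generators of $V_k$ in the order in which they are enumerated. This enumerates an orthonormal basis of $V_k$. Since $\sum_k2^{-k}\dim V_k\le2$, its members have complexity at most $k+c$.

Put $q=Kq(\psi)$. Each of these at most $2^k$ basis vectors $e$ satisfies $|\braket{e|\psi}|^2\le2^{k+c-q}$. Therefore
\[
\sum_k2^{-k}\|P_k\psi\|^2\le\sum_k\min\{2^{-k},2^{k+c-q}\}=O(2^{-q/2}),
\]
and Theorem \ref{main} gives $\underline H(\psi)\ge q/2-O(1)$.

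By \cite[Theorem 1]{Gacs}, for large $n$ there is an $n$-qubit state with $Kq(\psi|n)>2n-2\log n$. Projecting approximants onto the $n$-qubit space shows that $Kq(\psi)\ge Kq(\psi|n)-O(1)$. Every $n$-qubit state has $\underline H(\psi)\le n+O(\log n)$, so the factor $2$ is needed.
\end{proof}

\section{Qubit programs}

In this section $D$ is the set of all elementary states.

\subsection{Programs with exact output}

Describe $\psi$ by an elementary isometry $J$ from $m$ qubits into $\HH$, together with an arbitrary $m$-qubit state that $J$ maps to $\psi$. Let $QE(\psi)$ be the least value of $K(J)+m$ over such descriptions. Closely related complexities appear in \cite{Bho,Eps}.

\begin{prop}
$2^{-\widehat{QE}}\asymp\mu$.
\end{prop}

\begin{proof}
Taking $m=0$ gives $P_k\le P^{QE}_{k+c}$. Conversely, the range of $J$ is spanned by its $2^m$ columns, and each has complexity at most $K(J)+m+c$. Hence $P^{QE}_k\le P_{k+c}$. Now use \eqref{e1} and Theorem \ref{main}.
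\end{proof}

\subsection{Approximation schemes}

We use M\"uller's formalization \cite{Mul} of the complexity of \cite{BvDL}. For a quantum Turing machine $M$, let $QC_M(\psi)$ be the least length of a qubit string $\sigma$, possibly mixed, with the following property: for every $j\ge1$, the machine halts on $(\sigma,j)$ with an output at trace distance less than $1/j$ from $\proj\psi$. We write $QC$ for $QC_M$ when $M$ is M\"uller's universal machine. We need two facts.

\begin{itemize}
\item[(Q1)] For every quantum Turing machine $M$, we have $QC\le QC_M+O(1)$ \cite[Theorem 1.2]{Mul}.
\item[(Q2)] Run the universal machine for $t$ steps on $(\sigma,j)$, where $\sigma$ has length at most $k$. Observe the halting flag after each step and keep the halted part of the output. This defines a completely positive, trace non-increasing map $\sigma\mapsto\Psi_{k,j,t}(\sigma)$, which is computable uniformly in $k,j,t$ and increases with $t$. If the machine halts by time $t$, then $\Psi_{k,j,t}(\sigma)$ is its output. Compare \cite[\S3.3.2]{Gacs}.
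\end{itemize}

Write $R_k=P^{QC}_k$. The first lemma uses a small amplitude to hide the time that a limit computation needs to settle.

\begin{lem}\label{lower}
There is a constant $c$ such that every elementary state $\varphi$ lies in the range of $R_{K'(\varphi)+c}$.
\end{lem}

\begin{proof}
Let $\lambda$ be the empty string. Given a string $p$ and a number $j$, run the oracle machine on $p$ for $j$ steps, using as oracle the set of programs that halt within $j$ steps. If the result is an elementary state not proportional to $\ket\lambda$, let $\chi_{p,j}$ be its normalized component orthogonal to $\ket\lambda$. Otherwise let $\chi_{p,j}=\ket0$.

Consider a machine $M$ whose input consists of a classical string $p$, one further qubit, and $j$. It applies the isometry $\ket0\mapsto\ket\lambda$, $\ket1\mapsto\chi_{p,j}$ to the qubit, with error less than $1/(2j)$. Its running time depends only on $p$ and $j$. Such a machine exists by the standard simulation of computable unitaries \cite{BV}.

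Let $p$ be a shortest oracle program for $\varphi$. There is a $j_0$ such that $\chi_{p,j}$ equals a fixed state $\chi$ for all $j\ge j_0$, and $\varphi$ lies in the span of $\ket\lambda$ and $\chi$. Put $b=1/(8j_0)$ and $a=(1-b^2)^{1/2}$, and give $M$ the program $\ket p\otimes(a\ket0+b\ket1)$.

For $j\ge j_0$ the ideal output is $\psi=a\ket\lambda+b\chi$. For $j<j_0$ it is within $2b<1/(4j)$ of $\psi$. Hence $QC(\psi)\le K'(\varphi)+O(1)$ by (Q1). Also $QC(\ket\lambda)=O(1)$, and $\varphi$ is a linear combination of $\ket\lambda$ and $\psi$.
\end{proof}

For the converse we approximate the range of $R_k$ with the help of the oracle. The method of trying additions and keeping those that never cause a violation comes from Bienvenu, Muchnik, Shen and Vereshchagin \cite{BMSV}.

\begin{lem}\label{cover}
Given $k$ and a rational $\delta\in(0,1)$, an algorithm with the halting oracle can enumerate at most $2^{k+2}$ elementary states whose span is within $2\delta$ of every unit vector in the range of $R_k$.
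\end{lem}

\begin{proof}
Put $N=2^{k+1}$, which bounds the dimension of the space of programs of length at most $k$. For $j\ge2$, let $X_j$ be the set of elementary states $\varphi$ such that
\[
\braket{\varphi|\Psi_{k,j,t}(\proj\xi)\varphi}>1-1/j
\]
for some $t$ and some elementary state $\xi$ in that space. The sets $X_j$ are uniformly c.e. By linearity and continuity, every $\psi$ with $QC(\psi)\le k$ lies in the closure of every $X_j$. Put $\varepsilon_j=(N+1)\sqrt{2/j}$.

\medskip\noindent\emph{Step 1. Every finite $X\subseteq X_j$ lies within $\varepsilon_j$ of a subspace of dimension at most $N$.}

Choose witnesses $\xi_\varphi$ for $\varphi\in X$, with a common $t$. By Stinespring's theorem, $\Psi_{k,j,t}(\sigma)=\Tr_G\,L\sigma L^*$ for a contraction $L$ into $\HH\otimes G$, where $G$ is an auxiliary space. Then
\[
L\xi_\varphi=\varphi\otimes h_\varphi+r_\varphi,\qquad\|h_\varphi\|^2>1-1/j\ge1/2,\qquad\|r_\varphi\|^2<1/j .
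\]
Among the $\xi_\varphi$, choose a basis $\xi_{\varphi_1},\dots,\xi_{\varphi_n}$ of their span that has maximal volume. Here $n\le N$. By Cramer's rule, each $\xi_\varphi$ is a combination of this basis with coefficients of modulus at most $1$.

Let $F$ be the span of $\varphi_1,\dots,\varphi_n$, with projection $P_F$. Applying $((I-P_F)\otimes I)L$ to that combination gives $\dist(\varphi,F)\,\|h_\varphi\|\le(N+1)/\sqrt j$, as required.

\medskip\noindent\emph{Step 2. Passing to the limit.}

Put $\eta=\delta^2/4$. Call a finite set $Y$ of elementary states \emph{consistent from $j_0$} if the following holds: for every $j\ge j_0$ and every finite $X\subseteq X_j$, some subspace of dimension at most $N$ is within $\varepsilon_j$ of all members of $X$ and within $\eta$ of all members of $Y$.

For given $j,X,Y$, the existence of such a subspace is decidable. Indeed, projecting it into an $\HH_n$ that contains $X\cup Y$ does not increase the distances, so Tarski's decision procedure applies. Failure of consistency is therefore c.e., and the oracle decides consistency.

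Start with $Y=\emptyset$ and $j_0=2$, which is consistent by Step 1. Go through all pairs $(y,j_1)$ of an elementary state and an integer. Whenever $Y\cup\{y\}$ is consistent from $\max\{j_0,j_1\}$, add $y$ to $Y$ and replace $j_0$ by this maximum. Let $Y_\infty$ be the set enumerated in this way. Every finite subset of $Y_\infty$ lies within $\eta$ of a subspace of dimension at most $N$.

Suppose that an elementary state $y$ is within $\eta/2$ of a finite sum $\sum_ic_i\psi_i$ with all $QC(\psi_i)\le k$. We claim that $y\in Y_\infty$. Choose $j_1$ with $2\varepsilon_{j_1}\sum_i|c_i|\le\eta/2$, and consider the moment when $(y,j_1)$ is examined.

Let $j\ge\max\{j_0,j_1\}$ and let $X\subseteq X_j$ be finite. Enlarge $X$ by members of $X_j$ within $\varepsilon_j$ of the $\psi_i$. Consistency of the current $Y$ supplies a subspace $F$ for the enlarged set. Each $\psi_i$ is within $2\varepsilon_j$ of $F$, so $y$ is within $\eta$ of $F$. Hence $y$ is added.

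\medskip\noindent\emph{Step 3. Thinning.}

Run through $Y_\infty$, and output a state whenever its distance from the span of the previous outputs exceeds $\delta$. Suppose that there were $2N$ outputs. Their Gram determinant would exceed $\delta^{4N}$.

On the other hand, the $N$ largest eigenvalues of their Gram matrix sum to at most $2N$. The other $N$ eigenvalues sum to at most $2N\eta^2$, because the states lie within $\eta$ of a subspace of dimension at most $N$. By the inequality of arithmetic and geometric means, the determinant is at most $2^N(2\eta^2)^N<\delta^{4N}$. This is a contradiction, so there are fewer than $2N=2^{k+2}$ outputs.

Every member of $Y_\infty$ is within $\delta$ of the span of the outputs. By Step 2, every unit vector in the range of $R_k$ is a limit of members of $Y_\infty$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jump}]
Let $\widehat{K'}$ be the observable of $K'$. Theorem \ref{main}, relativized to the halting problem, gives $\mu'\asymp2^{-\widehat{K'}}$. Lemma \ref{lower} and \eqref{e1} give $2^{-\widehat{K'}}\lesssim2^{-\widehat{QC}}$. This is the right-hand inequality.

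For the left-hand one, apply Lemma \ref{cover} with $\delta=4^{-l}/2$ for $l=1,\dots,i$. Let $\Pi_{k,i}$ project onto the span of all the resulting states, and put $\Pi_{k,0}=0$. These projections increase with $i$, and
\[
\operatorname{rank}\Pi_{k,i}\le i\,2^{k+2},\qquad\|(I-\Pi_{k,i})R_k\|\le4^{-i}.
\]
A unit vector $u$ in the range of $R_k$ equals $\sum_{i\ge1}(\Pi_{k,i}-\Pi_{k,i-1})u$, and the $i$-th term has norm at most $4^{1-i}$. For any $z$, the Cauchy--Schwarz inequality gives
\[
|\braket{z|u}|^2\le\Bigl(\sum_{i\ge1}4^{1-i}\|\Pi_{k,i}z\|\Bigr)^2\le3\sum_{i\ge1}2^{-i}\|\Pi_{k,i}z\|^2 .
\]
Taking the supremum over $u$ yields $R_k\le3\sum_i2^{-i}\Pi_{k,i}$. Therefore
\[
2^{-\widehat{QC}}(\widehat{QC}+1)^{-2}\le\sum_k\frac{2^{-k}}{(k+1)^2}R_k\le3\sum_{k\ge0}\sum_{i\ge1}\frac{2^{-k-i}}{(k+1)^2}\,\Pi_{k,i}.
\]
The last operator has finite trace and is enumerable relative to the halting problem. By the relativized Proposition \ref{univ}, it is dominated by $\mu'$.
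\end{proof}

The oracle in Theorem \ref{jump} cannot be dropped. Let $x_n$ be the first string of length $n$ with $K(x_n)\ge n$. Then $K'(x_n)=O(\log n)$, so $\braket{x_n|\widehat{QC}\,x_n}=O(\log n)$ by Lemma \ref{lower}. However, Theorem \ref{levin} applied to $w\mapsto\braket{w|\mu w}$ gives $\overline H(\ket{x_n})\ge\underline H(\ket{x_n})\ge n-O(1)$.

\section{Discussion and perspective}

Universal probability and shortest descriptions remain equivalent for quantum states, with constant precision, once description length is treated as an observable. The result is the same for classical descriptions of amplitudes, for circuits over any finite universal algebraic gate set, and for qubit programs decoded exactly by elementary isometries. Approximation schemes give an observable one Turing jump higher.

Theorem \ref{jump} compares observables. It does not compare the numbers $QC(\psi)$ and $\overline H(\psi)$ for an individual state, and the proof of Lemma \ref{lower} shows how much the passage to spans can change.

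Two questions arise from the proofs. Our diagonalizing basis is computable from the halting problem, but we do not know whether every such basis computes it. Also, the algorithm of Lemma \ref{tail} has no useful time bound. A resource-bounded version would be of interest for the cryptographic applications in \cite{Cav}.

\end{document}
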